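# Universality of Exact Second-Order Optimality Conditions for Analytic Multiobjective Problems with Degenerate Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which second-order Hadamard directional derivatives can occur at a local weakly efficient point when the data are polynomial or analytic and the equality constraints satisfy no constraint qualification. For every recursively enumerable set $S$ of integers, we construct a family of such derivatives in which the dimensions are fixed, the first derivatives vanish and a single coefficient $a$ varies. A member of the family occurs at a weakly efficient point if and only if $a\in S$. The same holds for $S=\mathbb Q$. Consequently, the strongest second-order necessary condition for polynomial or analytic data is undecidable already for one fixed number of variables and constraints. Analyticity is essential here: with $C^\infty$ data, every member of our families occurs at a firm efficient point.

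**Key Words.** Multiobjective optimization, weak efficiency, firm efficiency, Hadamard directional derivatives, abnormal points, Diophantine sets.

## 1. Introduction

Optimality conditions are commonly judged by the gap that they leave between necessity and sufficiency. In Ref. 1, Khanh and Tuan obtain second-order conditions in terms of Hadamard directional derivatives, for data with calm derivatives, and describe their gap as that between a weak and a strict inequality. Their necessary condition requires a constraint cone with interior points, so it excludes equality constraints.

For regular equality constraints, the theory is classical (Ref. 2). For degenerate ones, the Fritz John conditions hold trivially, and many stronger conditions have been proposed. They rest on 2-regularity in Refs. 3-4 and on estimates of the Morse index in Refs. 5-6. Abstract constraints are treated in Refs. 7-8. Ref. 6 shows that the gap is minimal for a generic class of constraints, and Ref. 9 gives algebraic criteria for Pareto optimality of generic objectives on manifolds with corners.

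It is natural to ask where this process ends. Among the necessary conditions that use only derivatives up to order two, there is a strongest one. It accepts given derivatives exactly when some problem of the class considered has these derivatives at a weakly efficient point. We call it the exact condition. One would hope to describe it by a finite formula, at least for each fixed number of variables and constraints.

We study this question for the problem

$$\text{(P)}\qquad \min f(x),\quad \text{s.t. } g(x)\in -K,$$

where $f:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^k$. The space $\mathbb R^m$ is ordered by a closed convex cone $C\ne\mathbb R^m$ with nonempty interior. Unless otherwise stated, $K=\{0\}$.

We prove that, for polynomial and for analytic data, the exact condition is universal. In suitable dimensions, its restriction to a line of second-order derivatives can be any recursively enumerable set of integers, or the set of rational numbers. On one such line, the exact condition rejects a set of natural numbers of density one, while any necessary condition checked by an algorithm rejects only finitely many. The constraints in these examples are fully degenerate, and the dimensions are large.

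That a local problem may have no algebraic solution in terms of jets was shown by Arnold for Lyapunov stability (Ref. 10). The closest undecidability result in the literature concerns zeros that survive all continuous perturbations of a given size (Ref. 11, based on Ref. 12). It is topological, and its inputs are simplicial complexes of unbounded size. Here the size is fixed and the mechanism is arithmetic. We build constraints for which any higher-order terms that make the point optimal must yield a solution of a prescribed equation over the field $\mathbb R(T)$. The construction uses Denef's method for such equations (Ref. 13), Green's theorem on Veronese syzygies (Ref. 14) and Schlessinger's argument for the rigidity of quotient singularities (Ref. 15).

Section 2 contains definitions and the arithmetic and algebraic tools. Section 3 studies the perturbations of a rigid bilinear system. The universality theorem and its consequences are proved in Section 4.

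## 2. Preliminaries

We use the notions of Ref. 1. A feasible point $x_0$ is a local weakly efficient point of (P) if no feasible $x$ near $x_0$ satisfies $f(x)-f(x_0)\in-\operatorname{int}C$. It is a local firm efficient point of order $\alpha$ if, for some $h>0$ and all feasible $x$ near $x_0$,

$$D(f(x)-f(x_0),-C)\ge h\|x-x_0\|^\alpha,$$

where $D$ is the signed distance. Firm efficiency implies weak efficiency. The second-order Hadamard directional derivative $D_2F(x_0,u)$ is the set of cluster points of

$$2t^{-2}\big(F(x_0+tv)-F(x_0)-tF'(x_0)u\big)\quad\text{as } (t,v)\to(0^+,u).$$

A map is called quadratic if its components are quadratic forms.

**Definition 2.1.** A realization of a quadratic map $Q:\mathbb R^n\to\mathbb R^m\times\mathbb R^k$ is a pair $(f,g)$, defined near $0$, with $(f,g)(x)=Q(x)+o(\|x\|^2)$. The map $Q$ is admissible for a class of data if $0$ is a local weakly efficient point of (P) for some realization in that class.

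For $C^2$ data, being a realization means that

$$(f,g)(0)=0,\qquad (f,g)'(0)=0,\qquad D_2(f,g)(0,u)=\{2Q(u)\},\quad\forall u .$$

At such points, the exact condition is therefore the admissibility of $Q$.

**Definition 2.2.** A set $S\subseteq\mathbb R^l$ is mixed Diophantine if, for some polynomial $\Phi$ with integer coefficients,

$$S=\{a:\ \exists x\in\mathbb Z^i,\ \exists y\in\mathbb R^j,\ \Phi(a,x,y)=0\}.$$

**Lemma 2.1** See Ref. 16. Every recursively enumerable set of integers is mixed Diophantine.

The next lemma is essentially due to Denef. We give the proof because we need uniformity in the real parameter $a$.

**Lemma 2.2** See Ref. 13. If $S\subseteq\mathbb R^l$ is mixed Diophantine, there is a polynomial $F(a,T,x)$ with integer coefficients such that $a\in S$ if and only if $F(a,T,x)=0$ has a solution $x$ with components in $\mathbb R(T)$.

*Proof.* A system of equations over $\mathbb R(T)$ is equivalent to one equation, by summing squares. So it suffices to define $\mathbb R$ and $\mathbb Z$ in $\mathbb R(T)$ by existentially quantified equations over $\mathbb Z[T]$.

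A function $x$ is constant if and only if $x^3+y^3=1$ for some $y$, since this curve has genus one.

A function $z$ vanishes at infinity if and only if $c+(c-T^2)z^2$ is nonnegative on $\mathbb R$ for some constant $c$. Indeed, if $z=O(1/T)$, any large $c$ will do; otherwise the expression tends to $-\infty$. A rational function is nonnegative if and only if it is a sum of two squares.

Put $p(T)=T^3+T+1$ and consider the equations

$$p(T)y^2=p(x),\qquad Tyz=x .$$

They force $y\neq0$ and $x$ nonconstant. The elliptic curve $U^2=p(T)$ has $j$-invariant $6912/31$, so it has no complex multiplication. The self-map $(T,U)\mapsto(x,Uy)$ commutes with inversion. Hence it is multiplication by an integer $i\ne0$ followed by translation by a point of order at most two. Pulling back $dT/U$ gives $x'=iy$, so that $z=ix/(Tx')$.

If the translation is trivial, $x$ has a simple pole at infinity and $z(\infty)=i$. Every $i\neq0$ occurs in this way. Otherwise, $x(\infty)$ is a root of $p$, hence nonzero, and $z$ has a pole at infinity. Thus a constant $c$ is a nonzero integer if and only if $z-c$ vanishes at infinity for some solution. Every integer is a difference of two nonzero integers. □

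We need a homogeneous version. Its proof adapts a device of R. M. Robinson for equations over $\mathbb Q$ (see Ref. 17).

**Lemma 2.3.** If $S\subseteq\mathbb R^l$ is mixed Diophantine, there is a polynomial $P(a,T,w)\ge0$ with integer coefficients, homogeneous of positive even degree in $w\in\mathbb R^\kappa$, such that the equation

$$P(a,T,w(T))=0,\quad\forall T\in\mathbb R, \tag{1}$$

has the following properties.

(i) It has a nonzero polynomial solution if and only if $a\in S$. In that case, it has a polynomial solution without real zeros.

(ii) For every $a$, it has a bounded $C^\infty$ solution without zeros, all of whose derivatives are bounded.

*Proof.* Let $\hat F(a,T,y,y_0)=y_0^\delta F(a,T,y/y_0)$ be a homogenization of $F$, with $\delta\ge1$. Put $h=(T^2+2)/(T^2+1)$ and consider over $\mathbb R(T)$ the system

$$\hat F(a,T,y,z^2-h)=0,\qquad \|y\|^2+z^2+s_1^2+s_2^2=4. \tag{2}$$

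Since $h$ is not a square, a solution of (2) gives the zero $x=y/(z^2-h)$ of $F$.

Conversely, let $F(a,T,x)=0$. By interpolation, choose a rational function $z_0$, finite and positive on the circle $\mathbb R\cup\{\infty\}$, which equals $\sqrt h$ at the poles of $x$ on this circle. Put

$$z_{j+1}=\tfrac12(z_j+h/z_j),\qquad \rho_j=(z_j-\sqrt h)/(z_j+\sqrt h).$$

Then $\rho_{j+1}=\rho_j^2$ and $z_j^2-h=4h\rho_j/(1-\rho_j)^2$. The function $\rho_0$ is analytic on the circle, satisfies $|\rho_0|<1$ and vanishes at the poles of $x$. Hence $(z_j^2-h)x\to0$ and $z_j^2\to h\le2$ uniformly. For large $j$, take $z=z_j$ and $y=(z^2-h)x$. Then $4-\|y\|^2-z^2$ is a sum of two squares, so (2) is solvable.

Now put $w=(w_0,y,z,s_1,s_2)$ and

$$P=(1+T^2)^{2\delta}\hat F(a,T,w_0y,z^2-hw_0^2)^2+(\|y\|^2+z^2+s_1^2+s_2^2-4w_0^2)^{2\delta}.$$

A nonzero polynomial solution of (1) has $w_0\ne0$, so it gives a solution of (2). A solution of (2) gives one of (1) without zeros, after clearing denominators and common factors. This proves (i). For (ii), take $w=(1,0,\sqrt h,\sqrt{4-h},0)$. □

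**Definition 2.3.** A continuous map $H$ between Euclidean spaces has a stable zero if there are a compact set $B$ and $\delta>0$ such that every continuous map within $\delta$ of $H$ on $B$ vanishes somewhere in $B$.

A zero of a smooth map is regular if the derivative there is onto. A map with a regular zero has a stable zero, by Brouwer's theorem.

We turn to the algebraic tool. Fix $N$ and an even $d\ge2$. Let $V$ be the dual of the space $\mathbb R[z]_d$ of forms of degree $d$ on $\mathbb R^N$, the basis dual to the monomials being orthonormal. Let $\nu(z)\in V$ be evaluation at $z$, and let $I\subset\Sigma=\mathbb R[V]$ be the ideal of $\nu(\mathbb R^N)$. Its real zero set is the Veronese cone $Y=\pm\nu(\mathbb R^N)$. Away from the origin, $\nu$ is an immersion and $Y$ is smooth of dimension $N$, also over $\mathbb C$.

Let $E$ be the space of quadratic forms in $I$. We write $c[v]$ for the value of $c\in E$ at $v\in V$. Put

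$$W=\{\omega:V\to E\text{ linear}:\ \omega(v)[v]=0,\ \forall v\in V\},$$

and define $M(v):W\to E$ by $M(v)\omega=\omega(v)$.

**Lemma 2.4** See Ref. 14. The ideal $I$ is generated by quadrics, and their relations are generated by the linear ones. That is, the following sequence of graded modules is exact:

$$W\otimes\Sigma(-3)\xrightarrow{\ M\ }E\otimes\Sigma(-2)\longrightarrow\Sigma\longrightarrow\Sigma/I\longrightarrow0. \tag{3}$$

Thus the cokernel of $M(v)$ is the fiber of the module $I$ at $v$. This fiber is a line off $Y$, and is the conormal space at a smooth point of $Y$. So, for real or complex $v$,

$$\operatorname{Im}M(v)=\{c\in E:c[v]=0\},\quad\text{if }v\notin Y, \tag{4}$$

$$\operatorname{Im}M(v)=\{c\in E:\nabla c[v]=0\},\quad\text{if }v\in Y\setminus\{0\}. \tag{5}$$

A map $q:\mathbb R^N\to\mathbb R^J$ whose components are forms of degree $d$ factors as $q=\hat q\circ\nu$, with $\hat q:V\to\mathbb R^J$ linear. For such a map, in any number of variables, put

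$$\operatorname{Reg}q=\{\pm q(z):\ q'(z)\text{ is onto}\}.$$

The relation $\mu\notin\operatorname{Reg}q$ is closed in $(\mu,q)$, by the implicit function theorem. It is unchanged when $\mu$ or $q$ is multiplied by a nonzero number. If $q$ has a regular zero, then by homogeneity every vector is the value of $q$ at a point where $q'$ is onto.

## 3. A Rigid System of Bilinear Constraints

Throughout this section, the components of $q:\mathbb R^N\to\mathbb R^J$ form a regular sequence of forms of degree $d$, $J\le N-3$, and $\dim V-N$ is even. Put $X=\ker\hat q$. Since $\dim V\ge2N$, we have $\dim X\ge N+3$. We study the system

$$\omega(\xi)=0,\qquad(\xi,\omega)\in X\times W .$$

The standard facts on depth used below can be found in Ref. 18.

**Lemma 3.1.**

(i) If $c\in E$ vanishes on $X$, then $c=0$.

(ii) If $L:X\to E$ is linear and $(L\xi)[\xi]=0$ on $X$, then $L=\omega_0|_X$ for some $\omega_0\in W$.

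(iii) If $A:W\to E$ is linear and $M(\xi)+A$ is onto for no $\xi\in X$, then $A=M(v_0)$ for some $v_0\in V$.

*Proof.* Put $\bar\Sigma=\mathbb R[X]$ and $\bar I=I\bar\Sigma$. The ring $\Sigma/I=\bigoplus_j\mathbb R[z]_{jd}$ is a direct summand of $\mathbb R[z]$, so the components of $\hat q$ form a regular sequence on it. Hence $\operatorname{Tor}_i^\Sigma(\Sigma/I,\bar\Sigma)=0$ for $i>0$, and (3) restricts to an exact sequence

$$W\otimes\bar\Sigma(-3)\xrightarrow{\ M\ }E\otimes\bar\Sigma(-2)\longrightarrow\bar I\longrightarrow0. \tag{6}$$

Its parts of degrees 2 and 3 give (i) and (ii).

(iii) Let $\xi\in X\setminus Y$ and $\omega(\xi)=0$. We claim that $(A\omega)[\xi]=0$. Otherwise, $A\omega$ lies outside the hyperplane (4). Then $M(\xi)+sA$ is onto for small $s\neq0$, and so is $M(\xi/s)+A$, a contradiction.

Therefore, the homomorphism $W\otimes\bar\Sigma\to\bar\Sigma$ given by $\omega\mapsto(A\omega)[\,\cdot\,]$ factors through the image of $M$ in (6). Since $\bar I$ has codimension at least three,

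$$\operatorname{Ext}^1(\bar I,\bar\Sigma)=\operatorname{Ext}^2(\bar\Sigma/\bar I,\bar\Sigma)=0 .$$

So the homomorphism extends from that image to $E\otimes\bar\Sigma$. Taking homogeneous parts, we get a linear map $\beta:E\to X^*$ with

$$\beta(\omega(\xi))(\xi)=(A\omega)[\xi],\quad\forall\xi\in X,\ \forall\omega\in W. \tag{7}$$

We show, following Ref. 15, that $\beta$ is a directional derivative. The ring $B=\mathbb R[z]/(q)$ has depth $N-J\ge3$. So $U=\operatorname{Spec}B\setminus\{0\}$ satisfies $H^0(U,\mathcal O)=B$ and $H^1(U,\mathcal O)=0$. For complex $z\ne0$, consider

$$0\longrightarrow\mathbb C^N\xrightarrow{\ \nu'(z)\ }V_{\mathbb C}\longrightarrow E^*_{\mathbb C}\xrightarrow{\ M(\nu(z))^T\ }W^*_{\mathbb C},$$

where the middle map sends $v$ to the functional $c\mapsto\partial_vc[\nu(z)]$. By (5), this sequence is exact, and the ranks are constant. It therefore gives an exact sequence of vector bundles on $U$.

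Since $B_d=X^*$, we may regard $\beta$ as an element of $E^*\otimes B_d$. Substituting $\xi=\nu(z)$ in (7) shows that the last map annihilates $\beta$. As $H^1(U,\mathcal O)=0$, $\beta$ comes from an element of $V\otimes B$. The middle map has degree $d$, so $\beta$ already comes from the constant term $v\in V$ of that element. Thus $\beta(c)=\partial_vc|_X$.

Differentiating the identity that defines $W$ in the direction $v$ gives

$$\omega(v)[\xi]+\beta(\omega(\xi))(\xi)=0,\quad\forall \xi\in X.$$

By (7) and (i), $A\omega=-\omega(v)$. Take $v_0=-v$. □

**Proposition 3.1.** Let $A:W\to E$ and $L:X\to E$ be linear, and let $c_0\in E$. Assume that

$$H(\xi,\omega)=\omega(\xi)+A\omega+L\xi+c_0$$

has no stable zero on $X\times W$.

(i) There are $v_0\in V$ and $\omega_0\in W$ with $A=M(v_0)$ and $L=\omega_0|_X$. For any such pair,

$$H(\xi,\omega)=(\omega+\omega_0)(\xi+v_0)+c, \tag{8}$$

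and the form $c=c_0-\omega_0(v_0)$ is semidefinite on $X$.

(ii) If $c=0$, then $\hat qv_0\notin\operatorname{Reg}q$.

*Proof.* (i) If some $M(\xi)+A$ were onto, $H$ would have a regular zero. So Lemma 3.1(iii) provides $v_0$. We claim that the polynomial

$$\psi(\xi)=(L\xi+c_0)[\xi+v_0]$$

does not change sign on $X$.

Suppose that it does. The set $\{\xi\in X:\xi+v_0\notin Y\}$ is open, dense and connected, since $\dim Y\le\dim X-3$. So one of its points is a limit both of points with $\psi>0$ and of points with $\psi<0$. Near that point, choose a segment $\xi_s$, $s\in[0,1]$, with $\psi(\xi_0)<0<\psi(\xi_1)$. If the segment is close enough to the point, there is a subspace $W'\subseteq W$ that each $M(\xi_s+v_0)$ maps isomorphically onto the hyperplane (4).

There are isomorphisms $E\to\mathbb R\times W'$, continuous in $s$, whose first component is evaluation at $\xi_s+v_0$ and which send $\omega(\xi_s+v_0)$ to $(0,\omega)$ for $\omega\in W'$. They turn $H(\xi_s,\omega)$ into $(\psi(\xi_s),\omega+\gamma(s))$, with $\gamma$ continuous. The Poincaré-Miranda theorem, on the product of $[0,1]$ and a large cube, shows that $H$ has a stable zero. This proves the claim.

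The cubic part $(L\xi)[\xi]$ of $\psi$ must therefore vanish, and Lemma 3.1(ii) provides $\omega_0$. Then (8) holds and $\psi(\xi)=c[\xi+v_0]$. The quadratic part $c|_X$ of $\psi$ is semidefinite.

(ii) Suppose that $\hat qv_0=\pm q(z)$ with $q'(z)$ onto. Then $X+v_0$ meets $Y$ transversally at $\bar v=\pm\nu(z)\neq0$. Write $\dim V-N=2j$, and choose $c_1,\dots,c_{2j}\in E$ whose gradients at $\bar v$ form a basis of the conormal space of $Y$. The map

$$\chi(v)=\sum_{i=1}^j\big(c_{2i-1}[v]\,c_{2i}-c_{2i}[v]\,c_{2i-1}\big)$$

satisfies $\chi(v)[v]=0$. By (3), $\chi(v)=M(v)\tilde\omega(v)$ for some polynomial map $\tilde\omega:V\to W$.

Hence $(\bar v,\tilde\omega(\bar v))$ is a zero of $(v,\omega)\mapsto\omega(v)$ on $(X+v_0)\times W$. The image of the derivative there contains $\operatorname{Im}M(\bar v)$ and $\chi'(\bar v)X$. By transversality, the latter is the span of the $c_i$. By (5), these two spaces add up to $E$. So $H$ has a regular zero, a contradiction. □

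## 4. Exact Second-Order Optimality Conditions

Fix a mixed Diophantine set $S\subseteq\mathbb R^l$ and a polynomial $P$ as in Lemma 2.3. Let $d-2$ be the degree of $P$ in $w$, and put

$$Z_{a,T}=\{(w,0)\in\mathbb R^\kappa\times\mathbb R:\ P(a,T,w)=0\}.$$

Choose $N_0\ge\kappa+3$ divisible by $2\cdot d!$. Let $\mathcal B$ be the space of maps $\mathbb R^{N_0}\to\mathbb R^{\kappa+1}$ whose components are forms of degree $d$, with the Euclidean norm of the coefficients. We call its elements blocks. Writing $z=(\sigma,\zeta,\eta,\dots)\in\mathbb R^{N_0}$, with $\sigma,\eta\in\mathbb R$ and $\zeta\in\mathbb R^\kappa$, define the blocks

$$q^\infty_{a,T}(z)=\big(\sigma^{d-1}\zeta,\ \sigma^{d-2}\eta^2-\sigma^2P(a,T,\zeta)\big),$$

$$q_{a,T,s}(z)=(1+s^2)\,q^\infty_{a,T}(z)+(0,\|z\|^d).$$

**Lemma 4.1.**

(i) There is a positive polynomial $R(a,T,s)$ with integer coefficients such that each $\bar q\in\mathcal B$ with $R\|\bar q-q_{a,T,s}\|\le1$ satisfies $\bar q(z)\notin Z_{a,T}$ for all $z\ne0$.

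(ii) Every vector outside $Z_{a,T}$ belongs to $\operatorname{Reg}q^\infty_{a,T}$.

*Proof.* (i) If the first $\kappa$ components of $q_{a,T,s}(z)$ form a zero of $P(a,T,\cdot)$, then $\sigma^2P(a,T,\zeta)=0$. The last component is then at least $\|z\|^d$. So the image of the unit sphere has a positive distance from the cone $Z_{a,T}$. This distance is semialgebraic and lower semicontinuous in $(a,T,s)$. Its reciprocal is thus locally bounded and semialgebraic, so it is smaller than a power $R$ of $2+\|a\|^2+T^2+s^2$ (see Ref. 19).

(ii) If $(w,\tau)\notin Z_{a,T}$, then $P(a,T,w)\pm\tau>0$ for one choice of sign. Take $\sigma=1$, $\zeta=\pm w$ and $\eta^2=P(a,T,w)\pm\tau$. The value of $q^\infty_{a,T}$ there is $\pm(w,\tau)$, and its derivative in $(\zeta,\eta)$ is invertible. □

We now take $d+1$ blocks in disjoint sets of variables:

$$q(z_0,\dots,z_d)=(q_0(z_0),\dots,q_d(z_d)),\qquad N=(d+1)N_0,\quad J=(d+1)(\kappa+1).$$

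Then $J\le N-3$, and $\dim V-N=\binom{N+d-1}{d}-N$ is even.

The blocks are treated as variables: put $u=(T,s,q_0,\dots,q_d)\in\mathbb R^2\times\mathcal B^{d+1}$. "Generic" will mean outside a proper algebraic subset. For generic $u$, each $q_i$ defines a smooth complex projective complete intersection of positive dimension. In particular, Section 3 applies to $q$.

Let $\Theta(u)$ be a polynomial matrix with rational coefficients whose columns form a basis of $X=\ker\hat q$ for generic $u$. Then $\hat q\Theta(u)=0$ for all $u$. With $y=(\theta,\omega)$ and $\Delta=\det(\hat q\hat q^T)\ge0$, define

$$G(u,y)=\omega(\Theta(u)\theta),\qquad \varphi(a,u)=\Delta\prod_{i=0}^d\big(R^2\|q_i-q_{a,T,s}\|^2-1\big),$$

$$\Omega_a=\{u:\varphi(a,u)<0\}.$$

In rational bases of $E$ and $W$, both $G$ and $\varphi$ are polynomial with rational coefficients, and $G$ is quadratic in $y$. The next proposition says when the zeros of $G$ over $\Omega_a$ can be removed.

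**Proposition 4.1.**

(i) There is a polynomial map $\Psi(\tau,u,y,w)$, vanishing for $\tau=0$, with the following property. If $w(\cdot)$ solves (1) and has no zeros, then

$$G(u,y)+\Psi(\tau,u,y,w(T))\ne0,\quad\forall\tau\ne0,\ \forall u\in\Omega_a,\ \forall y .$$

(ii) Let $\tilde G(t,u,y)=G(u,y)+\sum_{j\ge1}t^jG_j(u,y)$ be analytic near $\{t=0\}$, with polynomial maps $G_j$. Assume that, for each $u\in\Omega_a$, one has $\tilde G(t,u,y)\neq0$ whenever $t>0$ and $\|y\|$ are small enough. Then $a\in S$.

*Proof.* (i) Fix a scalar product on $E$, and define $\epsilon(v)\in E$ by $\langle\epsilon(v),c\rangle=c[v]$. Put

$$\mu=((w,0),\dots,(w,0))\in\mathbb R^J,\qquad v=\Theta(u)\theta+\tau\,\hat q^T\operatorname{adj}(\hat q\hat q^T)\mu,$$

and define $\Psi$ by $G+\Psi=\omega(v)+\tau\epsilon(v)$.

Suppose that this quadratic form is zero, with $w=w(T)$, $\tau\neq0$ and $u\in\Omega_a$. Its value at $v$ is $\tau\|\epsilon(v)\|^2$, so $v\in Y$, say $v=\pm\nu(z)$. Applying $\hat q$ gives

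$$\pm q_i(z_i)=\tau\Delta\,(w(T),0)\in Z_{a,T}\setminus\{0\},\quad\forall i .$$

As $u\in\Omega_a$, some block satisfies $R\|q_i-q_{a,T,s}\|<1$. This contradicts Lemma 4.1(i).

(ii) Let $O_i$ be the set of $u$ such that $R\|q_i-q_{a,T,s}\|<1$ and every $q_j$, $j\ne i$, has a regular real zero. It is open and nonempty. By Lemma 4.1(i), the factors of $\varphi$ with $j\neq i$ are positive on $O_i$. So the generic points of $O_i$ lie in $\Omega_a$.

*Step 1. The leading part of the perturbation.* The map $y\mapsto\partial_yG(u,y)$ is linear. A nonzero minor of maximal size gives a coordinate subspace $\mathcal Y$ and a coordinate projection $\pi$ with the following properties for generic $u$: the map $y\mapsto\pi\partial_yG(u,y)$ is invertible on $\mathcal Y$, and $\pi$ is injective on the range of $y\mapsto\partial_yG(u,y)$.

By the implicit function theorem, the equation $\pi\partial_y\tilde G(t,u,y)=0$ has a solution $\bar y(t,u)\in\mathcal Y$, analytic in $t$, with $\bar y(0,u)=0$. Then

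$$\tilde G(t,u,\bar y+y)=\bar c(t,u)+\bar L(t,u)y+G(u,y)+O(t\|y\|^2),\qquad\pi\bar L=0 .$$

The series $\bar c$ and $\bar L$ have no constant term. Their coefficients are rational functions of $u$, whose denominators are powers of the chosen minor. By assumption and analyticity, $\bar c$ is not the zero series.

Let $\gamma=\min\{\operatorname{ord}_t\bar L,\frac12\operatorname{ord}_t\bar c\}$, the orders being taken over the field $\mathbb R(u)$. Then $0<\gamma<\infty$. For generic $u$, as $t\to0^+$,

$$t^{-2\gamma}\tilde G(t,u,\bar y+t^\gamma y)\to H_u(y):=G(u,y)+L_*(u)y+c_*(u),$$

uniformly for bounded $y$. Here $L_*$ and $c_*$ are rational, they are not both zero, and $\pi L_*=0$. For generic $u\in\Omega_a$, the assumption implies that $H_u$ has no stable zero.

Apply Proposition 3.1 with $\xi=\Theta(u)\theta$. The equations for $v_0$ and $\omega_0$ are linear, have coefficients in $\mathbb R(u)$, and are solvable on an open set. So they have rational solutions $v_0(u)$ and $\omega_0(u)$. The form $c(u)$ in (8) is then rational too.

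*Step 2. The form $c(u)$ is zero.* Let $X_i$ consist of the elements of $X$ that vanish on all monomials involving $z_i$. The space $X$ is the direct sum of its parts of fixed multidegree in $(z_0,\dots,z_d)$. A monomial of degree $d$ misses one of the $d+1$ groups of variables. Hence

$$X=X_0+\dots+X_d. \tag{9}$$

Take a generic $u\in O_i$. For $j\ne i$, the components of $q_j$ generate a prime ideal over $\mathbb C$, and its variety has a smooth real point. So the real points are Zariski dense in this variety, and also in the product of these varieties. Consequently, a form of degree $d$ in $(z_j)_{j\ne i}$ that vanishes on the real points of the product is a linear combination of components of the $q_j$. By duality, $X_i$ is spanned by the vectors $\nu(z)$ with $z$ real, $z_i=0$ and $q(z)=0$.

The form $c(u)$ vanishes at these vectors and is semidefinite on $X$. So $X_i$ lies in the kernel of $c(u)|_X$. Since $X_i$ and $X$ have bases rational in $u$, this inclusion is a system of rational identities in $u$. They hold on an open set, hence for all generic $u$, and this is true for every $i$. By (9) and Lemma 3.1(i), $c=0$.

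*Step 3. A nonzero rational map.* Put $\mu(u)=\hat qv_0(u)=(\mu_0(u),\dots,\mu_d(u))$. Suppose that $\mu=0$. Then $v_0\in X$, and (8) reads $H_u(y)=G(u,y+y_0)$ for some $y_0$. So $L_*=\partial_yG(u,y_0)$, and $\pi L_*=0$ forces $L_*=0$. Also $c_*=G(u,y_0)=\frac12L_*y_0=0$. This contradicts Step 1.

Fix $i$ with $\mu_i\ne0$. For generic $u\in O_i$, Proposition 3.1(ii) gives $\mu(u)\notin\operatorname{Reg}q$. Each block $q_j$, $j\ne i$, takes every value at a point where its derivative is onto. Therefore

$$\mu_i(u)\notin\operatorname{Reg}q_i. \tag{10}$$

Multiplying by a common denominator, we may assume that $\mu_i$ is polynomial. As the relation (10) is closed, it then holds on all of $O_i$.

*Step 4. Specialization.* Fix blocks $q_j$, $j\ne i$, with regular zeros, so that $\mu_i$ remains a nonzero polynomial map of $(T,s,q_i)$. Fix $q^*\in\mathcal B$ so that

$$\mu_i(T,s,q_{a,T,s}+\tau q^*)$$

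is a nonzero polynomial map of $(T,s,\tau)$. Let $\mu'(T,s)$ be its lowest nonzero coefficient in $\tau$. Dividing by the corresponding power of $\tau$ and letting $\tau\to0$ in (10), we get

$$\mu'(T,s)\notin\operatorname{Reg}q_{a,T,s},\quad\forall T,s .$$

Let $\mu''(T)$ be the highest nonzero coefficient of $\mu'$ in $s$. Since $s^{-2}q_{a,T,s}\to q^\infty_{a,T}$ as $s\to\infty$, the same argument gives $\mu''(T)\notin\operatorname{Reg}q^\infty_{a,T}$ for all $T$.

By Lemma 4.1(ii), $\mu''(T)=(w(T),0)$, where $w$ is a nonzero polynomial solution of (1). Lemma 2.3(i) yields $a\in S$. □

**Theorem 4.1** (Universality). Let $S\subseteq\mathbb R^l$ be mixed Diophantine and let $e\in\operatorname{int}C$. There are $n$, $k\geq l$ and quadratic maps $f_0:\mathbb R^n\to\mathbb R$, $g_0:\mathbb R^n\to\mathbb R^k$, with rational coefficients, such that the family

$$Q_a(x)=\big(f_0(x)e,\ g_0(x)-x_1^2\,(a,0)\big),\qquad a\in\mathbb R^l,$$

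has the following properties for problem (P) with $K=\{0\}$.

(i) If $a\in S$, then, for every integer $p\ge2$, there is a polynomial realization $(f,g)=Q_a+O(\|x\|^{2p})$ for which $0$ is a firm efficient point of order $2p$.

(ii) If $a\notin S$, then $0$ is not a local weakly efficient point for any realization of $Q_a$ with $g$ analytic.

(iii) For every $a$, there is a $C^\infty$ realization of $Q_a$ for which $0$ is a firm efficient point of order 4.

In particular, for polynomial data and for analytic data, $Q_a$ is admissible if and only if $a\in S$.

*Proof.* Compute $\varphi$ and $G$ one arithmetic operation at a time. This gives variables $b=(b_1,\dots,b_r)$ and a triangular system

$$b_j-\Lambda_j(u,y,b_1,\dots,b_{j-1})=0,\qquad j=1,\dots,r. \tag{11}$$

Here $\Lambda_j=a_j$ for $j\le l$, and the other $\Lambda_j$ are polynomials of degree at most two with rational coefficients. On the solution set of (11), one coordinate $b_\varphi$ of $b$ equals $\varphi(a,u)$, and a group of coordinates $b_G$ equals $G(u,y)$.

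Write the points with $x_1\ne0$ as $x=t(1,u,y,b)$. Multiplication by $t^2$ turns a polynomial of degree at most two in $(u,y,b)$ into a quadratic form in $x$. Put

$$f_0(x)=t^2b_\varphi,\qquad g_a(x)=t^2\big((b_j-\Lambda_j)_{j\le r},\ b_G\big).$$

Then $g_a(x)=g_0(x)-x_1^2(a,0)$, as required.

(i) Let $w$ be a polynomial solution of (1) without zeros. Put

$$f(x)=(f_0(x)+\|x\|^{2p})e,\qquad g(x)=g_a(x)+\big(0,\ t^2\Psi(\tau,u,y,w(T))\big), \tag{12}$$

where $\tau=t^\lambda$. Since $\Psi$ is divisible by $\tau$, for a large integer $\lambda$ the added term is a polynomial in $x$ of order at least $2p$.

Suppose that $x$ is feasible and $f_0(x)<0$. As $x_1$ divides $f_0$, we have $t\ne0$, so (11) holds. Then $u\in\Omega_a$ and $G+\Psi=0$, contradicting Proposition 4.1(i). Hence $f_0\geq0$ on the feasible set, and there

$$D(f(x)-f(0),-C)\ge D(e,-C)\,\|x\|^{2p}.$$

Finally, $D(e,-C)>0$ because $C\neq\mathbb R^m$.

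(ii) Let $(f,g)$ be a realization with $g$ analytic, and suppose that $0$ is a local weakly efficient point. The map $t^{-2}g(t(1,u,y,b))$ extends analytically to a neighborhood of $\{t=0\}$. Its Taylor coefficients in $t$ are polynomials in $(u,y,b)$, since they come from the homogeneous parts of $g$.

At $t=0$, its first $r$ components are the left-hand sides of (11). Their Jacobian in $b$ is triangular with unit diagonal, so it has a polynomial inverse. By the implicit function theorem, these components vanish on the graph of an analytic map $b(t,u,y)$ whose Taylor coefficients in $t$ are polynomials. Substituting it into the remaining components gives a map $\tilde G$ of the form considered in Proposition 4.1(ii).

Let $u\in\Omega_a$, and suppose that $\tilde G(t_j,u,y_j)=0$ with $t_j\to0^+$ and $y_j\to0$. The points $x^j=t_j(1,u,y_j,b(t_j,u,y_j))$ are feasible, tend to $0$, and satisfy

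$$t_j^{-2}\big(f(x^j)-f(0)\big)\to\varphi(a,u)e\in-\operatorname{int}C .$$

This contradicts weak efficiency. So Proposition 4.1(ii) applies and gives $a\in S$.

(iii) Use (12) with $p=2$, with $w$ from Lemma 2.3(ii) and with $\tau=\exp(-1/t^2)$. For bounded $x$, each derivative of the added term is bounded by $\tau$ times a polynomial in $1/|t|$. So this term, extended by zero to $\{x_1=0\}$, is $C^\infty$ and flat at the origin. The rest is as in (i). □

Call a rejection procedure any algorithm that receives a quadratic map with rational coefficients and stops only if that map is not admissible for polynomial data. Every decidable second-order necessary condition gives such a procedure. So does every effectively enumerated list of such conditions.

**Corollary 4.1** (Undecidability in fixed dimensions). There are fixed $n$, $k$ and a family $Q_a$, $a\in\mathbb N$, as in Theorem 4.1 and with rational coefficients, such that:

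(i) the set of $a$ for which $Q_a$ is not admissible for analytic data has density one;

(ii) every rejection procedure stops on only finitely many $Q_a$.

In particular, admissibility for polynomial or for analytic data is undecidable in these dimensions.

*Proof.* We use Post's construction of a simple set (Ref. 20). For each $i\geq1$, enumerate the $i$th recursively enumerable subset of $\mathbb N$, and put into $S$ the first element found that exceeds $2^i$. Then $S$ is recursively enumerable, has density zero, and meets every infinite recursively enumerable set.

Apply Lemma 2.1 and Theorem 4.1 with a rational $e$. This gives (i). The numbers $a$ on which a rejection procedure stops form a recursively enumerable set disjoint from $S$, which gives (ii). □

**Example 4.1.** The set $S=\mathbb Q$ is mixed Diophantine: use the equation $(ax_2-x_1)^2+(x_2y-1)^2=0$, with $x_1,x_2$ integer and $y$ real. Take $m=1$ and $C=\mathbb R_+$. Theorem 4.1 gives a line of Hessians such that the origin can be a local minimizer of an analytic problem with these Hessians and zero gradients exactly when $a$ is rational. So the admissible maps do not form a $G_\delta$ set. In particular, they are not the solution set of any countable system of weak or strict inequalities between continuous functions of the Hessians.

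**Remark 4.1.** The class of sets of integers in Theorem 4.1 cannot be enlarged. For $m=1$, Tarski's theorem (Ref. 19) decides whether a given rational $Q$ has a polynomial realization of a given degree with a local minimum at $0$. Running through all degrees, we see that the admissible integer parameters on any rational line form a recursively enumerable set. Thus, for polynomial data, the sets obtained in this way are exactly the recursively enumerable ones.

**Remark 4.2.** (i) The assumption $\operatorname{int}K\ne\emptyset$ of Ref. 1 makes a decisive difference. Under it, and at points with $g(0)=0$ and $(f,g)'(0)=0$, Theorem 4.1 of Ref. 1 says that $Q(u)\notin-\operatorname{int}(C\times K)$ for all $u$. This condition is exact even for polynomial data. Indeed, if it holds and $\bar e\in\operatorname{int}(C\times K)$, then $0$ is weakly efficient for the realization $Q+\|x\|^4\bar e$. For $K=\{0\}$, Corollary 4.1 rules out a computable exact condition at the same kind of points.

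(ii) By Theorem 4.1(iii), a second-order necessary condition that is valid for all $C^\infty$ data accepts every $Q_a$. This applies in particular to conditions valid for data with calm derivatives. Our argument therefore leaves open whether the exact condition for $C^\infty$ data is decidable in each fixed dimension. We also do not know the smallest $n$ and $k$ for which Corollary 4.1 holds.
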